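\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{The noise threshold for rank selection\\ in multiple ions tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple ions tomography each of the $3^k$ Pauli settings is measured $n$ times on a state of $k$ ions, using $N=n\cdot3^k$ samples. Butucea, Gu\c{t}\u{a} and Kypraios recover the rank of the state by thresholding the spectrum of the least squares estimator. With the corrected concentration bound, this works when the non-zero eigenvalues exceed a noise level of about $\sqrt{3^k/N}$. We determine how far this level can be lowered. Uniformly over all states, and up to factors polynomial in $k$, the optimal level is $\sqrt{(5/2)^k/N}$. Below it no estimator can distinguish rank $2^k-1$ from rank $2^k$, and all eigenvalues of any state can be estimated to this accuracy. For ranks between $2k$ and a fixed power of $k$ the optimal level is $\sqrt{2^k/N}$, again up to polynomial factors. One estimator attains both levels without prior knowledge of the rank. The upper bounds hold, at fixed confidence, once $n$ exceeds a constant multiple of $k$. The lower bounds hold for all sufficiently large $k$, in the limit $n\to\infty$. We make no claim of computational efficiency.
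\end{abstract}

\section{Introduction}

The rank of a density matrix is the number of pure components needed to describe a preparation, and it fixes the dimension of the statistical model to be fitted. It can be inferred from finitely many measurements only if the non-zero eigenvalues are not too small. This paper asks how small they may be.

We work with multiple ions tomography (MIT) \cite{Haffner}. The unknown state $\rho$ of $k$ ions is a density matrix of dimension $d=2^k$, with eigenvalues $\lambda_1\geq\dots\geq\lambda_d$. A setting specifies one Pauli observable for each ion. Each of the $3^k$ settings is repeated $n$ times, so that $N=n\cdot 3^k$ samples are used.

Butucea, Gu\c{t}\u{a} and Kypraios \cite{BGK} proposed to diagonalise the least squares estimator (LSE) and discard its small eigenvalues. By their Theorem 2, this recovers the rank $r$ with probability $1-\varepsilon$ whenever $\lambda_r>8\nu$, where $\nu$ bounds the operator norm error of the LSE. They originally stated this with $\nu^2=2d\log(2d/\varepsilon)/N$. The variance calculation behind that value counts $\binom k\ell$ Pauli words with $\ell$ identity factors instead of $\binom k\ell3^{k-\ell}$, and the bound was corrected in \cite{Corr}. The best valid level known to us is of order $\sqrt{3^k\log(d/\varepsilon)/N}$, see \cite{GKKT}. This leaves open whether a better estimator can reach the level originally claimed.

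The answer is negative for general states and, up to logarithms, positive for states of low rank. At a fixed confidence level we obtain the following bounds on the smallest eigenvalue that permits rank selection. Here $c,C$ are absolute constants, the lower bounds are for large $k$ and $n\to\infty$, and the upper bounds are for $n\geq Ck$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & lower bound & upper bound\\ \hline
uniformly over all ranks & $c\,k^{-11/4}\sqrt{(5/2)^k/N}$ & $C\,k^{3/2}\sqrt{(5/2)^k/N}$\\
rank $r$, with $2k\leq r\leq d/2$ & $c\,k^{-5/2}\sqrt{2^k/N}$ & $C\,r^{3/2}k^{5/2}\sqrt{2^k/N}$
\end{tabular}
\end{center}
The same bounds apply to the error $\max_j|\widehat\lambda_j-\lambda_j|$ in estimating the spectrum.

For the lower bound (Theorem \ref{th.lower}) it is not enough to exhibit states that are hard to tell apart, since their spectra must differ. We start from two random sums of rank-one matrices whose weights have the same power sums up to an order close to $k$. A Gaussian integration by parts shows that noisy linear images of the two sums have nearly the same law. We then apply a spin flip to a fifth of the ions and average over the choice of these ions. This map almost preserves the largest eigenvalue, while it reduces the Fisher information by a factor of about $(4/5)^k$.

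For the matching upper bound (Theorem \ref{th.general}) we estimate a smoothed eigenvalue counting function without bias, and invert it. If $G$ is an unbiased one-sample estimator of $\rho$, the operator norm error of a sample average is governed by $\|\E G^2\|$. The counting function is governed by the smaller quantity $\|\E\, G\otimes\overline G\|$. We bring the latter down to order $(5/2)^k$ for every state, by letting the reconstruction formula for each ion depend on the outcomes of the preceding ions. Only the data processing changes; the measurements stay the same. For low rank states (Theorem \ref{th.low}) we instead locate an approximate support, by halving a family of subspaces $k$ times.

Rank selection in MIT was studied earlier in \cite{GKD,Alquier}. Acharya, Dharmavarapu, Liu and Yu showed that, up to polynomial factors, Pauli tomography to trace distance $\epsilon$ takes $10^k/\epsilon^2$ samples \cite{ADLY1,ADLY2}, and that mixedness testing with randomised settings takes $10^{k/2}/\epsilon^2$ \cite{ADLY3}. The idea of hiding a perturbation on Pauli words of high weight is theirs, and $(5/2)^k=10^k/d^2$. Their tomography bound concerns the whole matrix and does not imply a bound for its eigenvalues. Grewal, Gupta, He, Sen and Singhal \cite{Grewal} learn pure states at the nearly optimal rate with a specially chosen Pauli design. Our halving procedure borrows their recursion over outcome prefixes.

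Spectrum estimation in total variation, with more general measurements, is studied in \cite{PTTW,FOW,BST}. Unbiased estimators of power sums appear in \cite{KV,PTTW}, and moment-matched spectra built from Chebyshev nodes in \cite{KV}. Ye, Liu and Deng \cite{YLD} use random rank-one sums with matched power sums to prove lower bounds of order $\sqrt d$ for rank testing. We know of no earlier matching bounds for the rank or the spectrum in MIT.

Section \ref{sec.model} sets up the model. Section \ref{sec.linear} introduces the linear estimators, and section \ref{sec.est} the estimators of the spectrum and the rank. The lower bounds are proved in section \ref{sec.lower}. The longer computations are in the Appendix.

\section{Multiple ions tomography}\label{sec.model}

In the setting $\bs\in\{x,y,z\}^k$, the outcome $\bo\in\{\pm1\}^k$ has probability
$$
p_\rho(\bo|\bs)=\Tr(\rho P^\bs_\bo),\qquad P^\bs_\bo=\bigotimes_{j=1}^k\tfrac12(\one+o_j\sigma_{s_j}).
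$$
The data consist of $n$ independent outcomes for each setting, and their law is $\PP_\rho$. Estimators may be randomised.

For $\bb\in\{I,x,y,z\}^k$ we write $\sigma_\bb$ for the Pauli word and $|\bb|$ for its number of non-identity factors. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A bar denotes entrywise complex conjugation, and $c,C$ denote positive absolute constants. Given $\varepsilon\in(0,1)$, we put
$$
K:=(5/2)^k,\qquad L:=\lceil\log(2d/\varepsilon)\rceil .
$$

For the upper bounds it is convenient to have independent \emph{observations} $(\bs,\bo)$ with uniformly distributed settings. These can be extracted from the MIT data. Draw $\lfloor N/8\rfloor$ independent uniform settings, and attach to each an unused outcome of that setting. The probability of running out of outcomes is at most
\begin{equation}\label{eq.coupling}
3^k\binom{\lfloor N/8\rfloor}{n}3^{-kn}\leq 3^k(e/8)^n\leq\varepsilon/8\qquad\text{if } n\geq32L .
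\end{equation}
At this cost in probability, we may therefore assume that $\lfloor N/8\rfloor$ such observations are available.

\section{Sequential linear estimators}\label{sec.linear}

For $a\in\mathbb R^3$ with $|a|\leq1/4$, define the $2\times2$ matrices
$$
g_a(s,o):=\tfrac12\big(\one+a\cdot\sigma+3(o-a_s)\sigma_s\big).
$$
Direct summation shows that, for every $2\times2$ matrix $\omega$,
\begin{equation}\label{eq.dual}
\tfrac13\sum_{s,o}\Tr(\omega P^s_o)\,g_a(s,o)=\omega .
\end{equation}
The use of this freedom to adapt the reconstruction to the state goes back at least to \cite{DP}. A \emph{rule} assigns a vector $a_j$, with $|a_j|\leq1/4$, to each history $(s_i,o_i)_{i<j}$, for $j=1,\dots,k$. It turns one observation into the matrix
$$
G:=g_{a_1}(s_1,o_1)\otimes\dots\otimes g_{a_k}(s_k,o_k).
$$
Every rule is unbiased: $\E_\rho G=\rho$. For product matrices this follows by applying \eqref{eq.dual} from the last ion to the first, and it extends by linearity. The rule $a_j\equiv0$ gives the LSE.

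The Hermitian matrix $\E\,G\otimes\overline G$ represents the positive map $\Phi(X)=\E\, GXG$. Splitting a Hermitian $X$ into positive and negative parts gives $|\Tr X\Phi(X)|\leq\Tr|X|\Phi(|X|)$. Hence, for any Hermitian random matrix $G$,
\begin{equation}\label{eq.perron}
\|\E\,G\otimes\overline G\|=\lambda_{\max}(\E\,G\otimes\overline G)=\sup_{X>0,\ \|X\|_2=1}\E\Tr(XGXG).
\end{equation}

\begin{prop}\label{prop.rule}
For every state $\rho$ there is a rule with $\|\E_\rho\,G\otimes\overline G\|\leq K$.
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app.rule}.

\medskip
This rule depends on $\rho$, but an almost equally good one can be learnt from a small part of the data. A \emph{mixed rule} is a finitely supported distribution on rules, from which a fresh rule is drawn for each observation. Mixed rules are also unbiased.

\begin{prop}\label{prop.pilot}
From $3^kL$ observations of an arbitrary state $\rho$ one can construct a mixed rule which, with probability at least $1-\varepsilon/8$, satisfies $\|\E_\rho\,G\otimes\overline G\|\leq11K$.
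\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app.pilot}.

\section{Spectrum and rank estimators}\label{sec.est}

\subsection{Eigenvalue counting estimator}

Let $f$ be the distribution function of the sum of a standard Gaussian $\xi$ and an independent variable of density $e^{-|u|}/2$. It extends to an entire function with $|f'(u+\mathrm iv)|\leq e^{v^2/2}f'(u)$. Since $f'(u)=\frac12\E e^{-|u-\xi|}$ lies between $\frac12e^{-|u|-1}$ and $\frac12e^{-|u|+1/2}$, we have
\begin{equation}\label{eq.f}
|f'(u+\mathrm iv)|\leq e^{v^2/2-|u|},\qquad
\tfrac16e^{-|u|}\leq f(-|u|)=1-f(|u|)\leq e^{-|u|}.
\end{equation}
For a bandwidth $h>0$ define
$$
F(x):=\sum_{j=1}^df\Big(\frac{\lambda_j-x}{h}\Big),\qquad S(x):=\sum_{j=1}^de^{-|\lambda_j-x|/h}.
$$
Roughly, $F$ counts the eigenvalues above $x$ and $S$ counts those near $x$.

Expand $f((z-x)/h)=\sum_mc_mz^m$. Let $G_1,\dots,G_Z$ be independent copies of $G$, where $Z$ is an independent Poisson variable of mean $\mu$, and put
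$$
\widehat F(x):=c_0d+\sum_{m=1}^{Z}\frac{c_m}{\mu^m}\sum_{i_1,\dots,i_m\ \rm distinct}\Tr(G_{i_1}\cdots G_{i_m}).
$$
The next bound involves only the eigenvalues near $x$.

\begin{prop}\label{prop.var}
Let $G$ be Hermitian, take finitely many values and have mean $\rho$. If $\theta:=e^5\|\E\,G\otimes\overline G\|/(\mu h^2)\leq1/2$, then
$$
\E\widehat F(x)=F(x),\qquad\Var\widehat F(x)\leq2\theta\,S(x)^2 .
$$
\end{prop}
\noindent\emph{Proof.} See Appendix \ref{app.var}.

\begin{theorem}\label{th.general}
Let $n\geq32L$. There are estimators $\widehat\lambda_1,\dots,\widehat\lambda_d$ such that for every state $\rho$, with probability at least $1-\varepsilon$,
$$
\max_j|\widehat\lambda_j-\lambda_j|\leq\nu_*(\varepsilon):=CL^{3/2}\sqrt{\frac{(5/2)^k}{N}} .
$$
\end{theorem}

\begin{proof}
Use $3^kL\leq N/32$ observations to build the mixed rule of Proposition \ref{prop.pilot}, and condition on its success. Then take $B=2L+1$ independent Poisson batches of mean size $\mu=N/(100B)$. Their total size exceeds $N/16$ with probability at most $2^{-N/16}\leq\varepsilon/8$. Choose $h=C\sqrt{K/\mu}$, with $C$ so large that $\Var\widehat F(x)\leq10^{-4}S(x)^2$. Let $\widetilde F(x)$ be the median of the $B$ estimates.

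By Chebyshev's inequality, one estimate misses $F(x)$ by more than $S(x)/6+1/8$ with a probability $p_x$ satisfying $2\sqrt{p_x}\leq\min\{0.12,\,0.16\,S(x)\}$. The median does so with probability at most $(2\sqrt{p_x})^B\leq0.16\,e^{-4L}S(x)$. Moreover $\sum_{x\in h\mathbb Z}S(x)\leq4d$. So, outside an event of probability $de^{-4L}\leq\varepsilon/8$,
$$
|\widetilde F(x)-F(x)|\leq S(x)/6+1/8\qquad\text{for all }x\in h\mathbb Z .
$$

Let $x$ be a grid point and $u_i=(\lambda_i-x)/h$. Suppose that $x\geq\lambda_j+h\log(8d)$. By \eqref{eq.f}, the quantity $f(u_i)+e^{-|u_i|}/6$ is at most $1$ for every $i$, and at most $7/(48d)$ for $i\geq j$. Therefore
$$
\widetilde F(x)\leq j-1+\tfrac7{48}+\tfrac18<j-\tfrac12 .
$$
Symmetrically, $x\leq\lambda_j-h\log(8d)$ implies $\widetilde F(x)>j-\frac12$. Define $\widehat\lambda_j$ as the largest $x\in h\mathbb Z\cap[0,1]$ with $\widetilde F(x)>j-\frac12$, or as $0$ if there is none. Then $|\widehat\lambda_j-\lambda_j|\leq h(1+\log(8d))\leq\nu_*(\varepsilon)$.
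\end{proof}

\subsection{Low rank estimator}

When the rank is small, positivity of the state allows a lower noise level. We find a projection $E$ of rank at most $2r$ which captures nearly all the trace of $\rho$, and estimate the spectrum of $E\rho E$.

\begin{theorem}\label{th.low}
Let $n\geq32L$ and $1\leq r\leq d$, and put
$$
\nu_r(\varepsilon):=Cr^{3/2}L^{5/2}\sqrt{d/N}.
$$
There are estimators $\widehat\lambda^{(r)}_1,\dots,\widehat\lambda^{(r)}_d$ such that for every state $\rho$ the following hold with probability at least $1-\varepsilon$:
\begin{itemize}
\item[i)] $\sum_{j\leq r}\widehat\lambda_j^{(r)}\leq\sum_{j\leq r}\lambda_j+\nu_r(\varepsilon)$;
\item[ii)] if $\rank\rho\leq r$, then $\sum_{j\leq d}|\widehat\lambda_j^{(r)}-\lambda_j|\leq\nu_r(\varepsilon)$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof.} See Appendix \ref{app.low}.

\begin{corollary}\label{cor.rank}
Let $n\geq64L$, and evaluate $\nu_*$ and $\nu_r$ at $\varepsilon/(2d)$. There is an estimator $\widehat r$ such that, for every $r$ and every state of rank $r$ with $\lambda_r>2\min\{\nu_*,\nu_r\}$, we have $\PP_\rho(\widehat r=r)\geq1-\varepsilon$.
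\end{corollary}

\begin{proof}
Replacing $\varepsilon$ by $\varepsilon/(2d)$ at most doubles $L$. With probability at least $1-\varepsilon$, the conclusion of Theorem \ref{th.general} holds together with those of Theorem \ref{th.low} for all $d$ values of its rank parameter. Accept a value $\kappa$ if $\nu_\kappa\leq\nu_*$ and $\sum_{j\leq\kappa}\widehat\lambda^{(\kappa)}_j\geq1-\nu_\kappa$. Let $\widehat r$ be the least accepted value, or $\#\{j:\widehat\lambda_j>\nu_*\}$ if none is accepted.

If $\kappa<r$ and $\nu_\kappa\leq\nu_*$, then by i) the sum is at most $1-\lambda_r+\nu_\kappa<1-\nu_\kappa$. So no $\kappa<r$ is accepted. If $\nu_r\leq\nu_*$, then $r$ is accepted by ii). Otherwise no value is accepted, and the count equals $r$ by Theorem \ref{th.general}.
\end{proof}

\section{Lower bounds for rank selection}\label{sec.lower}

Let $\mathcal S_{d,r}(\nu)$ be the set of states of rank exactly $r$ with $\lambda_r\geq\nu$. We consider the minimax probability of confusing two consecutive ranks,
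$$
R_n(r,\nu):=\inf_{\widehat r}\ \sup_{\rho\in\mathcal S_{d,r-1}(\nu)\cup\mathcal S_{d,r}(\nu)}\PP_\rho(\widehat r\neq\rank\rho).
$$

\begin{theorem}\label{th.lower}
There are absolute constants $c>0$ and $k_0$ such that, for $k\geq k_0$,
$$
\liminf_{n\to\infty}R_n(r,\nu)\geq1/3
$$
in each of the following cases:
\begin{itemize}
\item[a)] $r=d$ and $\nu=c\,k^{-11/4}\sqrt{(5/2)^k/N}$;
\item[b)] $4\leq r\leq d/2$ and $\nu=c\,m^{-5/2}\sqrt{d^{\,1-5/m}/N}$, where $m=\min\{\lfloor r/2\rfloor,k\}$.
\end{itemize}
\end{theorem}

For $r\geq2k$ we have $d^{5/m}=32$, which gives the second row of the table in the introduction. Estimates of all eigenvalues with error less than $\nu/2$ determine the rank on these classes, so the theorem also bounds the error of spectrum estimation. Part a) shows in particular that no estimator selects the rank of every state at the level $\sqrt{d\log d/N}$.

Throughout this section $q=k-1$ and $D=2^q$, and Pauli words act on $q$ ions. The vectors $w_0,w_1,\dots\in\mathbb C^D$ are independent circular complex Gaussians with $\E w_iw_i^*=\one/D$. For a unitary $U$ and any $i,i'$, the variable $w_i^*Uw_{i'}$ has variance $1/D$. Given $m\geq2$ and $t\in[0,\pi]$, we use one of the two families of weights
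\begin{equation}\label{eq.weights}
x_i(t)=\cos\frac{2\pi i+t}{m}\qquad\text{or}\qquad x_i(t)=1-\cos\frac{2\pi i+t}{m},\qquad 0\leq i<m,
\end{equation}
and set $X_t:=\sum_ix_i(t)w_iw_i^*$. The power sums $\sum_ix_i(t)^j$ with $j<m$ do not depend on $t$, since they sum a trigonometric polynomial of degree $j$ over $m$ equally spaced points.

\begin{lem}\label{lem.compare}
Let $T$ be a real linear map from the Hermitian $D\times D$ matrices to a Euclidean space, with $|TX|^2\leq\sum_\bb c_\bb(\Tr\sigma_\bb X)^2$ for some $c_\bb\geq0$. Put $\theta^2:=D^{-2}\sum_\bb c_\bb$, and let $\xi$ be an independent standard Gaussian vector. Then the total variation distance between the laws of $TX_0+\xi$ and $TX_\pi+\xi$ is at most $2D(2\theta\sqrt m)^m$.
\end{lem}

\begin{proof}
Write $(TX)_\alpha=\Tr(A_\alpha X)$ with $A_\alpha$ Hermitian. The assumed inequality extends to complex matrices $X$, with squared moduli. Apply it to $X=ue^*$ and sum over $e$ in an orthonormal basis. This gives $\sum_\alpha A_\alpha^2\leq D^2\theta^2\one$.

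Let $0\leq\varphi\leq1$ be a test, let $H(y):=\E\varphi(y+\xi)$, and define the matrices
$$
M_j(y):=\sum_{\alpha_1,\dots,\alpha_j}A_{\alpha_1}\cdots A_{\alpha_j}\,\partial_{\alpha_1}\cdots\partial_{\alpha_j}H(y).
$$
Parseval's identity for the Hermite expansion of $\varphi(y+\cdot)$ gives $\sum(\partial_{\alpha_1}\cdots\partial_{\alpha_j}H)^2\leq j!$. By the Cauchy--Schwarz inequality, for all $y$ and all unit vectors $u$,
\begin{equation}\label{eq.M}
|u^*M_m(y)u|^2\leq m!\sum_{\alpha_1,\dots,\alpha_m}\|A_{\alpha_1}\cdots A_{\alpha_m}u\|^2\leq m!\,(D\theta)^{2m}.
\end{equation}

Now evaluate $M_j$ at $y=TX_t$, so that $y_\alpha=\sum_ix_iw_i^*A_\alpha w_i$. For a coordinate $z$ of $w_i$, Gaussian integration by parts reads $\E[\overline z\,Y]=D^{-1}\E[\partial Y/\partial z]$. Applying it to the factor $w_i^*$ yields
$$
\E\,w_i^*M_jw_i=\frac1D\,\E\Tr M_j+\frac{x_i}{D}\,\E\,w_i^*M_{j+1}w_i .
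$$
We use this identity $m-1$ times:
\begin{align*}
\frac{d}{dt}\E H(TX_t)&=\sum_i\dot x_i\,\E\,w_i^*M_1w_i\\
&=\sum_{j=1}^{m-1}\frac{\E\Tr M_j}{D^j}\sum_i\dot x_ix_i^{j-1}+D^{1-m}\sum_i\dot x_ix_i^{m-1}\,\E\,w_i^*M_mw_i .
\end{align*}
The first term vanishes because the power sums are constant. Since $|x_i|\leq2$ and $\sum_i|\dot x_i|\leq1$, the bound \eqref{eq.M} shows that the second has modulus at most $2^{m-1}D\sqrt{m!}\,\theta^m$. Integration over $[0,\pi]$ finishes the proof.
\end{proof}

For part a) we also need a map which hides $X_t$ from the measurements. On one ion let $\beta(A):=A-\sum_{s}\sigma_sA\sigma_s$. This is $-2$ times the spin flip, as $\beta(\one)=-2\cdot\one$ and $\beta(\sigma_s)=2\sigma_s$. Let $\beta_S$ apply $\beta$ to each ion in the set $S$, and define
$$
\Lambda:=\binom q\ell^{-1}\sum_{|S|=\ell}\beta_S,\qquad\ell:=\lfloor q/5\rfloor .
$$
Write $\Lambda(\sigma_\bb)=\Lambda_\bb\sigma_\bb$. Under the probability weights $3^{-|\bb|}/D$, the eigenvalues of $\beta$ on the $q$ letters of $\bb$ are independent and uniform on $\{\pm2\}$. Their products over different sets $S$ are therefore orthogonal, and
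\begin{equation}\label{eq.gain}
\frac1{D^2}\sum_\bb3^{-|\bb|}\Lambda_\bb^2=\frac{4^\ell}{D\binom q\ell}
=\frac{(2/5)^q}{\binom q\ell(1/5)^\ell(4/5)^{q-\ell}}\leq\frac{C\sqrt k}{K}.
\end{equation}
Without $\Lambda$ the left side would be $1/D$. The next lemma shows that the top of the spectrum survives.

\begin{lem}\label{lem.spec}
Let $m=q$, take the first family of weights in \eqref{eq.weights}, and put $B_t:=\Lambda(X_t)$. For large $k$, with probability at least $0.98$,
$$
\lambda_1(B_\pi)\leq1-m^{-2},\qquad\lambda_2(B_0)\leq1-2m^{-2},\qquad|\lambda_1(B_0)-1|\leq11D^{-1/2}.
$$
\end{lem}
\noindent\emph{Proof.} See Appendix \ref{app.spec}.

\begin{proof}[Proof of Theorem \ref{th.lower}]
\emph{The limit experiment.} Let $\psi$ be the pure state of one ion with Bloch vector $(1,1,1)/\sqrt3$. All its outcome probabilities exceed $1/5$. Let $\tau$ be a state of $q$ ions whose outcome probabilities are all at least $\delta/D$, with $\delta>0$. For Hermitian $\Delta$ consider
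$$
\rho_n(\Delta):=\Big(1-\frac{\Tr\Delta}{\sqrt N}\Big)\psi\otimes\tau+(\one-\psi)\otimes\frac{\Delta}{\sqrt N}.
$$
Put $v:=\nu\sqrt N$, which does not depend on $n$. For $i=0,1$, say that $\Delta$ has \emph{type} $i$ if $\Delta\geq0$, its non-zero eigenvalues are at least $v$, and $\rank\tau+\rank\Delta=r-1+i$. In that case $\rho_n(\Delta)\in\mathcal S_{d,r-1+i}(\nu)$ for all large $n$.

The outcome probabilities are affine in $\Delta$ and strictly positive at $\Delta=0$. So the model is locally asymptotically normal, and its limit is the observation of $J^{1/2}\Delta+\xi$, where $J$ is the Fisher information per sample. Parseval's identity on $\{\pm1\}^q$ gives
\begin{equation}\label{eq.fisher}
|J^{1/2}\Delta|^2=\frac1{3^k}\sum_{\bs,\bo}\frac{\big[\Tr P^\bs_\bo((\one-\psi)\otimes\Delta)\big]^2}{p_{\psi\otimes\tau}(\bo|\bs)}-(\Tr\Delta)^2
\leq\frac5\delta\sum_\bb3^{-|\bb|}(\Tr\sigma_\bb\Delta)^2 .
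\end{equation}
Take estimators $\widehat r_n$ whose maximal error probabilities converge along a subsequence to $R:=\liminf R_n(r,\nu)$. By Prohorov's theorem and Le Cam's third lemma, along a further subsequence the power functions of the tests $\{\widehat r_n=r\}$ converge pointwise to the power function of a test in the limit experiment \cite[Chapters 7 and 15]{vdV}. That power is at most $R$ on type $0$ and at least $1-R$ on type $1$. Hence for any random matrices $\Delta_0,\Delta_1$,
\begin{equation}\label{eq.lecam}
1-2R\leq\mathrm{TV}\big(J^{1/2}\Delta_0+\xi,\ J^{1/2}\Delta_1+\xi\big)+\sum_{i=0,1}\PP(\Delta_i\text{ is not of type }i).
\end{equation}
It suffices to make the right side at most $1/3$.

\medskip\noindent\emph{Part a).} Take $\tau=\one/D$, $\delta=1$ and $m=q$, and let $T:=-\gamma J^{1/2}\Lambda$ with $\gamma>0$. By \eqref{eq.fisher}, Lemma \ref{lem.compare} applies with $c_\bb=5\gamma^23^{-|\bb|}\Lambda_\bb^2$. Choose $\gamma$ so that $\theta\sqrt m=1/100$. By \eqref{eq.gain},
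$$
\gamma\geq c\,k^{-3/4}\sqrt K .
$$
Let $\zeta:=\lambda_1(B_0)$ on the event of Lemma \ref{lem.spec}, and $\zeta:=1$ otherwise. Define
$$
\Delta_0:=\gamma(\one-B_0/\zeta),\qquad\Delta_1:=\gamma(\one-B_\pi).
$$
On that event, for large $k$, the matrix $\Delta_0$ has exactly one zero eigenvalue. Its other eigenvalues, and all those of $\Delta_1$, are at least $\gamma m^{-2}\geq v$. So the last sum in \eqref{eq.lecam} is at most $0.04$.

If $\zeta$ is replaced by $1$, the total variation distance is at most $2D\cdot50^{-q}$ by Lemma \ref{lem.compare}. To bound the effect of this replacement, note that $\E X_0=0$, so that $\E(\Tr\sigma_\bb X_0)^2\leq m/D$ and $\E|TX_0|^2\leq mD\theta^2$. Shifting a standard Gaussian changes its law in total variation by at most the length of the shift. The replacement therefore costs at most
$$
\E\big[|1-\zeta^{-1}|\,|TX_0|\big]\leq12D^{-1/2}\cdot\theta\sqrt{mD}=0.12 .
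$$
The three contributions sum to less than $1/3$.

\medskip\noindent\emph{Part b).} We first choose $\tau$ of rank $p:=r-m$, noting that $m\leq p\leq D$. Let $W=p^{-1}\sum_{i<p}w_iw_i^*$. For a unit vector $u$, the variable $D\,u^*Wu$ is a mean of $p$ standard exponentials, so it is below $y$ with probability at most $(ey)^p$. Take $y=6^{-q/p}/(2e)$. A union bound over the $6^q$ measurement vectors costs $2^{-p}\leq1/4$, and $\PP(\Tr W>2)\leq1/2$. Hence some realisation $\tau=W/\Tr W$ has rank $p$ and admits $\delta=6^{-q/m}/11$. Fix it.

Now use fresh Gaussian vectors and the second family of weights in \eqref{eq.weights}. Put $\Delta_0=\gamma X_0$, $\Delta_1=\gamma X_\pi$ and $T=\gamma J^{1/2}$, so that $\theta^2=5\gamma^2/(\delta D)$. Choose $\gamma$ so that $2\theta\sqrt m=D^{-1/m}/4$. Lemma \ref{lem.compare} bounds the total variation distance by $2\cdot4^{-m}\leq1/8$, and
$$
\gamma^2\geq c\,D\,24^{-q/m}/m\geq c\,d^{\,1-5/m}/m .
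$$
We have $x_0(0)=0$, while all other weights at $t=0$ and $t=\pi$ are at least $2/m^2$. The Gram matrix of $w_0,\dots,w_{m-1}$ has mean square Frobenius distance $m^2/D$ from the identity, so it is at least $\one/2$ with probability at least $1-4m^2/D$. In that case $\Delta_0$ and $\Delta_1$ have ranks $m-1$ and $m$, and their non-zero eigenvalues are at least $\gamma m^{-2}\geq v$. The right side of \eqref{eq.lecam} is thus at most $1/8+8k^2/D$, which is below $1/3$ for large $k$.
\end{proof}

\section{Conclusions and outlook}

For many repetitions, and up to powers of $\log d$, the noise level for rank selection in MIT is $\sqrt{(5/2)^k/N}$ over all states. It is $\sqrt{d/N}$ for ranks between $2k$ and a fixed power of $k$. More generally, Corollary \ref{cor.rank} and Theorem \ref{th.lower}b) give the level $d^{1/2+o(1)}/\sqrt N$ whenever $r\to\infty$ and $r=d^{o(1)}$.

The transition between the two levels is not determined here. Tensoring the states of Theorem \ref{th.lower}a) on $j\geq k_0$ ions with a fixed pure product state gives the lower bound $cj^{-11/4}\sqrt{(5/2)^j/N}$ at rank $2^j$. So the level $\sqrt{d/N}$ already fails by an exponential factor when $j\geq0.76k$. Also open are the exact exponents at each fixed rank, the sharp powers of $k$, lower bounds for small $n$, and whether these levels can be reached at the computational cost of the LSE.

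\section{Appendix}

\subsection{Proof of Proposition \ref{prop.rule}}\label{app.rule}

\emph{One ion.} Let the ion have Bloch vector $t$, and write $g_a(s,o)=g=(\one+v\cdot\sigma)/2$. Then $|v|^2=9+|a|^2-12oa_s+3a_s^2$, so
\begin{equation}\label{eq.v}
\E v=t,\qquad\E|v|^2=9+2|a|^2-4a\cdot t,\qquad|v|\leq7/2 .
\end{equation}
For $x\in\mathbb R^3$ we have $x\cdot v=3ox_s+(x\cdot a-3a_sx_s)$. The two terms have second moments $3|x|^2$ and at most $3|x|^2/16$. Thus $\E(x\cdot v)^2\leq\frac{75}{16}|x|^2$.

Let $X=(x_0\one+x\cdot\sigma)/\sqrt2$. The identity $\Tr M^2=(\Tr M)^2-2\det M$ gives
$$
\Tr(XgXg)=\tfrac12(x_0+x\cdot v)^2+\tfrac14(x_0^2-|x|^2)(|v|^2-1).
$$
Choose $a=t/4$. Then $\E|v|^2=9-\frac78|t|^2$, and
$$
\tfrac52\|X\|_2^2-\E\Tr(XgXg)\geq\tfrac7{32}|t|^2x_0^2-|t|\,|x_0|\,|x|+\tfrac{31}{16}|x|^2\geq0,
$$
because $4\cdot\frac7{32}\cdot\frac{31}{16}>1$. By \eqref{eq.perron}, the map $\phi(X)=\E\,gXg$ has norm at most $5/2$. For $\kappa>5/2$, the matrix $R:=\sum_{i\geq0}\kappa^{-i}\phi^i(\one)$ is therefore positive definite and satisfies $\phi(R)\leq\kappa R$.

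\medskip\noindent\emph{Many ions.} Given the history $(s_i,o_i)_{i<j}$, let $t_j$ be the Bloch vector of the conditional state of ion $j$, with $t_j=0$ for histories of probability zero. Use the rule $a_j=t_j/4$, and let $g_j$ and $R_j$ be the corresponding matrices.

We use the following observation. Suppose $Y_j\geq0$ depends on the first $j$ ions' settings and outcomes. Conditioning from the last ion to the first shows that
\begin{equation}\label{eq.iter}
\E[Y_j\,|\,(s_i,o_i)_{i<j}]\leq\kappa\one\ \text{ for all }j\qquad\Longrightarrow\qquad\E\,Y_1\otimes\dots\otimes Y_k\leq\kappa^k\one .
\end{equation}
This does not apply directly to $g_j\otimes\overline g_j$, which is not positive. Following Pisier \cite{Pisier}, we interpolate between a row bound and a column bound. For $|\mathrm{Re}\,z|\leq1/2$ put
$$
g_j(z):=R_j^{-z}g_jR_j^{z},\qquad G(z):=g_1(z)\otimes\dots\otimes g_k(z).
$$
On the line $\mathrm{Re}\,z=1/2$, the conditional mean of $g_j(z)g_j(z)^*$ is at most $\kappa R_j^{-z}R_jR_j^{-\overline z}=\kappa\one$. So $\E\,G(z)G(z)^*\leq\kappa^k\one$ by \eqref{eq.iter}. In the same way $\E\,G(z)^*G(z)\leq\kappa^k\one$ on $\mathrm{Re}\,z=-1/2$.

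Fix $X>0$ with $\|X\|_2=1$. The function $z\mapsto X^{1/2+z}G(z)X^{1/2-z}$ is bounded and analytic on the strip, with values in the Hilbert space of random matrices with squared norm $\E\|\cdot\|_2^2$. Its squared norm is at most $\kappa^k$ on both boundary lines. The three lines theorem at $z=0$ gives $\E\Tr(XGXG)\leq\kappa^k$. Let $\kappa\downarrow5/2$ and use \eqref{eq.perron}. \qed

\subsection{Proof of Proposition \ref{prop.pilot}}\label{app.pilot}

For any $a$ and $t$, the relations \eqref{eq.v} and $g^2=\frac14(1+|v|^2)\one+\frac12v\cdot\sigma$ give $\|g\|\leq9/4$ and $\E g^2\leq\frac{105}{32}\one$. Put $H:=G\otimes\overline G$, so that $H^2\leq\|G\|^2G^2\otimes\one$. By \eqref{eq.iter}, for every rule and every state,
\begin{equation}\label{eq.H}
\|H\|\leq\Big(\frac{81}{16}\Big)^k\leq3^kK,\qquad\E H^2\leq\Big(\frac{81}{16}\cdot\frac{105}{32}\Big)^k\one\leq3^kK^2\one .
\end{equation}

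Let $\Omega$ be a density matrix on $\mathbb C^d\otimes\mathbb C^d$. For each rule, $\E_\tau\Tr(\Omega H)$ is a linear functional of the state $\tau$, and these functionals form a compact set. For each $\tau$ one of them is at most $K$, by Proposition \ref{prop.rule}. The minimax theorem, applied to their convex hull, gives a mixed rule $\pi(\Omega)$ with $\E_\tau\Tr(\Omega H)\leq K$ for \emph{all} $\tau$.

We now use matrix exponential weights \cite{TRW}. Let $T=3^kL$, $\eta=1/(3^kK)$ and $S_0=0$. For $t=1,\dots,T$, apply the mixed rule
$$
\pi_t:=\pi\big(e^{\eta S_{t-1}}/\Tr e^{\eta S_{t-1}}\big)
$$
to observation $t$. Call the resulting matrix $H_t$, and put $S_t=S_{t-1}+H_t$. The Golden--Thompson inequality, the bound $e^u\leq1+u+u^2$ on $[-1,1]$, and \eqref{eq.H} give
$$
\E_{t-1}\Tr e^{\eta S_t}\leq(1+\eta K+\eta^23^kK^2)\Tr e^{\eta S_{t-1}}=(1+2\cdot3^{-k})\Tr e^{\eta S_{t-1}},
$$
where $\E_{t-1}$ is conditional on the past. Hence $\E\Tr e^{\eta S_T}\leq d^2e^{2L}$, and $\PP(\lambda_{\max}(S_T)\geq5TK)\leq d^2e^{-3L}$.

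The matrix Freedman inequality \cite{Tropp} states the following. For a Hermitian martingale of dimension $p$ starting at zero, with increments of norm at most $b$ and predictable quadratic variation at most $V\one$, the largest eigenvalue reaches $u$ with probability at most $p\exp(-\frac{u^2/2}{V+bu/3})$. Apply it to $\sum_t(\E_{t-1}H_t-H_t)$ with $p=d^2$, $b=2\cdot3^kK$, $V=T3^kK^2$ and $u=6TK$. The bound is $d^2e^{-3.6L}$.

So $T^{-1}\sum_t\E_{t-1}H_t\leq11K\one$ outside an event of probability $2d^2e^{-3L}\leq\varepsilon/8$. This matrix is $\E_\rho\,G\otimes\overline G$ for the mixed rule $T^{-1}\sum_t\pi_t$, and \eqref{eq.perron} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop.var}}\label{app.var}

\emph{A variance identity.} Let $Z_i$ be finitely many independent Poisson variables with means $y_i>0$ and joint mass function $p_y$. Let $H$ be an entire function of $y$, real for real $y$. In multi-index notation, $\widehat H:=\sum_\alpha\partial^\alpha H(0)\prod_i\binom{Z_i}{\alpha_i}$ is unbiased for $H(y)$. We recall the classical formula
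\begin{equation}\label{eq.charlier}
\Var\widehat H=\sum_{\alpha\neq0}\frac{y^\alpha}{\alpha!}\,(\partial^\alpha H(y))^2,
\end{equation}
valid whenever the series converges. Indeed, $\E_y[p_{y+u}p_{y+v}/p_y^2]=\exp\sum_iu_iv_i/y_i$. So the functions $C_\alpha=\partial^\alpha_yp_y/p_y$ are orthogonal, with squared norms $\alpha!/y^\alpha$. The series $\sum_\alpha y^\alpha\partial^\alpha H(y)C_\alpha/\alpha!$ then converges in $L^2(p_y)$ and has mean $H(y+u)$ under every $p_{y+u}$. By completeness of the Poisson family it equals $\widehat H$, which proves \eqref{eq.charlier}.

Let $A_i$ be the values of $G$, and let $Z_i$ count the occurrences of $A_i$. Put $\mathcal F(Y):=\Tr f((Y-x\one)/h)$ and $H(y):=\mathcal F(\sum_iy_iA_i/\mu)$. Then $\widehat H=\widehat F(x)$, its mean is $\mathcal F(\rho)=F(x)$, and \eqref{eq.charlier} becomes
\begin{equation}\label{eq.chaos}
\Var\widehat F(x)=\sum_{m\geq1}\frac{\E\big(\mathcal F^{(m)}(\rho)[G_1,\dots,G_m]\big)^2}{m!\,\mu^m}.
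\end{equation}

\noindent\emph{The derivatives.} Write $(\rho-x\one)/h=\sum_ju_jE_j$, with rank-one projections $E_j$ ordered so that $|u_1|\leq\dots\leq|u_d|$. Put $R_j=E_j/(z-u_j)$ and $R=\sum_jR_j$. Expand the resolvent in Cauchy's formula and integrate by parts, using $\frac d{dz}\Tr(RY)^m=-m\Tr R(YR)^m$. This gives
$$
\mathcal F^{(m)}(\rho)[G_1,\dots,G_m]=\frac{h^{-m}}{2\pi\mathrm i\,m}\sum_{\varsigma}\oint f'(z)\Tr(RG_{\varsigma(1)}\cdots RG_{\varsigma(m)})\,dz ,
$$
where $\varsigma$ runs over all permutations.

Expand each $R$, and group the terms by the least index $j$ that occurs and by the first of the $m$ positions where it occurs. In such a group one resolvent is replaced by $R_j$, the earlier ones by $\sum_{i>j}R_i$, and the later ones by $\sum_{i\geq j}R_i$. All its poles are real and have modulus at least $|u_j|$. For this group we may therefore move the contour to the boundary $\Gamma_j$ of
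$$
\{z:\ |\mathrm{Im}\,z|\leq\sqrt m,\ \ |\mathrm{Re}\,z|\geq|u_j|-\sqrt m\}.
$$
By \eqref{eq.f},
$$
\int_{\Gamma_j}|f'(z)|\,|dz|\leq4(1+\sqrt m)\,e^{m/2+\sqrt m-|u_j|}\leq4e^{5m/2-|u_j|}.
$$
On $\Gamma_j$ the $m$ modified resolvents $Y_1,\dots,Y_m$ have norm at most $m^{-1/2}$, and one of them has rank one. With $\Psi=\E\,G\otimes\overline G$, independence gives
$$
\E|\Tr(Y_1G_1\cdots Y_mG_m)|^2=\Tr\prod_{i=1}^m\big[(Y_i\otimes\overline Y_i)\Psi\big]\leq m^{-m}\|\Psi\|^m .
$$
We sum over permutations, positions and $j$ by Minkowski's inequality, and obtain
$$
\big\|\mathcal F^{(m)}(\rho)[G_1,\dots,G_m]\big\|_{L^2}\leq m!\Big(\frac{e^5\|\Psi\|}{mh^2}\Big)^{m/2}S(x).
$$
Since $m!\leq m^m$, the $m$-th term of \eqref{eq.chaos} is at most $\theta^mS(x)^2$, and the sum is at most $2\theta S(x)^2$. \qed

\subsection{Proof of Theorem \ref{th.low}}\label{app.low}

We use two standard facts. First, the least squares rule on $p$ ions satisfies, for every state and every Hermitian $O=\sum_\bb O_\bb\sigma_\bb$,
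\begin{equation}\label{eq.shadow}
\E(\Tr OG)^2\leq2^p\|O\|_2^2 ,
\end{equation}
as in \cite{HKP}. Indeed, $\Tr OG=\sum_S\pm3^{|S|}O_{\bs_S}$, where the word $\bs_S$ agrees with $\bs$ on $S$ and is $I$ elsewhere. By the Cauchy--Schwarz inequality its square is at most $4^p\sum_S3^{|S|}O_{\bs_S}^2$, whose mean is $4^p\sum_\bb O_\bb^2=2^p\|O\|_2^2$.

Second, consider $Q$ statistics with second moments at most $V$. From $M$ observations, the median of means estimates all their expectations to within $C\sqrt{V\log(2Q/\beta)/M}$, with probability at least $1-\beta$. (If there are too few observations to form the blocks, the estimate zero has this accuracy.)

Split the observations into $k+2$ batches of size $M\geq cN/k$. Each step below uses a fresh batch and $\beta=\varepsilon/(2k+4)$. We work on the event that \eqref{eq.coupling} causes no failure and all steps succeed. Put $\delta=\sqrt{L/M}$, and assume until the last step that $\rank\rho\leq r$.

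\medskip\noindent\emph{Localisation.} Estimate all $\Tr\rho\sigma_\bb$ to within $Cd\delta$, using \eqref{eq.shadow}. Let $\mathcal C$ be the set of states of rank at most $r$ compatible with these estimates. It contains $\rho$ and has Frobenius diameter at most $Cd^{3/2}\delta$.

\medskip\noindent\emph{Halving.} For $j=k,\dots,0$ and each setting $\bs$ we construct a projection
$$
\Pi_j^\bs=\sum_{\bo\in\{\pm1\}^j}P_\bo^{s_1\dots s_j}\otimes\Pi^\bs_{j,\bo},\qquad\rank\Pi_{j,\bo}^\bs\leq r ,
$$
starting from $\Pi_k^\bs=\one$. Put
$$
A_j:=3^{-k}\sum_\bs\Pi_j^\bs,\qquad\gamma_j:=\Tr\rho(\one-A_j).
$$
Then $0\leq A_j\leq\one$, $\Tr A_j\leq r2^j$ and $\gamma_k=0$.

Suppose level $j\geq1$ has been constructed. Let $E$ be the spectral projection of $A_j$ for eigenvalues at least $1/(k+1)$, and $E^\perp=\one-E$. Then
\begin{equation}\label{eq.E}
\rank E\leq(k+1)r2^j,\qquad E^\perp A_jE^\perp\leq(\one-A_j)/k .
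\end{equation}
The set $\{E\tau E:\tau\in\mathcal C\}$ contains a $\delta$-net $\mathcal N$ in trace norm with $\log|\mathcal N|\leq Cr^2k^22^j$. To see this, subtract a fixed member. The differences have rank at most $2r$ and Frobenius norm at most $Cd^{3/2}\delta$. Factor them as $UV^*$, with $U,V$ of size $\rank E\times2r$. The volume bound for nets of the factors gives $|\mathcal N|\leq(Cd)^{Cr\rank E}$.

For $\omega\in\mathcal N$, let $\Pi^\bs(\omega)$ be the projection onto the sum of the ranges of
$$
(P_\bo^{s_1\dots s_{j-1}}\otimes\one)\,\Pi_j^\bs\,\omega,\qquad\bo\in\{\pm1\}^{j-1}.
$$
Since $\rank\omega\leq r$, it has the form required at level $j-1$. Also $\Pi^\bs(\omega)\leq\Pi_j^\bs$ and $(\Pi_j^\bs-\Pi^\bs(\omega))\omega=0$. So the discarded part
$$
O(\omega):=3^{-k}\sum_\bs\big(\Pi_j^\bs-\Pi^\bs(\omega)\big)
$$
satisfies $0\leq O(\omega)\leq A_j$ and $O(\omega)\omega=0$.

Let $\omega_*\in\mathcal N$ be within $\delta$ of $E\rho E$. Positivity gives $\rho\leq2E\rho E+2E^\perp\rho E^\perp$, and so by \eqref{eq.E},
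\begin{equation}\label{eq.loss}
\Tr\rho\,O(\omega_*)\leq2\Tr(E\rho E-\omega_*)O(\omega_*)+2\Tr\rho E^\perp A_jE^\perp\leq2\delta+2\gamma_j/k .
\end{equation}

To select an almost equally good element, write $O(\omega)=3^{1-j}\sum_{\bs',\bo'}P^{\bs'}_{\bo'}\otimes O_{\bs',\bo'}$, where $(\bs',\bo')$ refers to the first $j-1$ ions. Each block $O_{\bs',\bo'}$ is an average of projections of rank at most $2r$. Given an observation, read off $(\bs',\bo')$ and compute $\Tr O_{\bs',\bo'}G$, where $G$ is the least squares matrix of the remaining ions. This is unbiased for $\Tr\rho\,O(\omega)$, and by \eqref{eq.shadow} its second moment is at most $4r2^{k-j}$. All the losses $\Tr\rho\,O(\omega)$ can therefore be estimated to within
$$
C\sqrt{r2^{k-j}(r^2k^22^j+L)/M}\leq Cr^{3/2}L\sqrt{d/M}.
$$
Let $\widehat\omega$ minimise the estimated loss, and put $\Pi_{j-1}^\bs:=\Pi^\bs(\widehat\omega)$. By \eqref{eq.loss},
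$$
\gamma_{j-1}=\gamma_j+\Tr\rho\,O(\widehat\omega)\leq(1+2/k)\gamma_j+Cr^{3/2}L\sqrt{d/M}.
$$
After $k$ steps, $\gamma_0\leq Cr^{3/2}L^{5/2}\sqrt{d/N}$.

\medskip\noindent\emph{The spectrum.} Let $E$ now be the spectral projection of $A_0$ for eigenvalues at least $1/2$. Then $\rank E\leq2r$ and $\Tr\rho E^\perp\leq2\gamma_0$. With the last batch, estimate the at most $4r^2$ coordinates of $E\rho E$ in an orthonormal Hermitian basis. By \eqref{eq.shadow}, the resulting matrix $\widehat\sigma$ satisfies
$$
\|\widehat\sigma-E\rho E\|_1\leq Cr^{3/2}\sqrt{dL/M}.
$$
Let $\widehat\lambda_j^{(r)}$ be its $d$ eigenvalues in decreasing order. By Lidskii's inequality, the same bound holds for their $\ell^1$ distance from the eigenvalues of $E\rho E$. Interlacing gives $\lambda_j(E\rho E)\leq\lambda_j$, and these differences sum to $\Tr\rho E^\perp$. This proves ii).

For an arbitrary state the procedure still produces a projection of rank at most $2r$, if we set $E=0$ when $\mathcal C$ is empty. The bound on $\widehat\sigma$ and the interlacing inequality remain valid, and they prove i). \qed

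\subsection{Proof of Lemma \ref{lem.spec}}\label{app.spec}

Expanding $\beta_S$ gives $\Lambda(X)=\sum_\bb\omega_\bb\,\sigma_\bb X\sigma_\bb$. Here $\omega_\bb$ is $(-1)^{|\bb|}$ times the probability that a uniform $\ell$-set contains the support of $\bb$. The identity word has coefficient $1$, all others have $|\omega_\bb|\leq1/5$, and
$$
\sum_\bb|\omega_\bb|=4^\ell\leq D^{2/5}.
$$
Let $V$ be the matrix with columns $|\omega_\bb|^{1/2}\sigma_\bb w_i$, indexed by $(i,\bb)$. Then $B_t=V\Sigma_tV^*$, where $\Sigma_t=\Diag(x_i(t)\,\mathrm{sgn}\,\omega_\bb)$. The Gram matrix has mean $\Gamma=\Diag(|\omega_\bb|)$, and
$$
\E\|V^*V-\Gamma\|_2^2=m^216^\ell/D\leq m^2D^{-1/5}.
$$
So with probability $1-o(1)$ as $k\to\infty$ we have $\|V^*V-\Gamma\|\leq D^{-1/20}$. In that case $\|V\|\leq2$ and $\|(V^*V)^{1/2}-\Gamma^{1/2}\|\leq D^{-1/40}$.

The non-zero eigenvalues of $B_t$ are those of $(V^*V)^{1/2}\Sigma_t(V^*V)^{1/2}$. This matrix is within $3D^{-1/40}=o(m^{-2})$ of $\Diag(x_i(t)\omega_\bb)$. Since $x_i(\pi)\leq1-2m^{-2}$, the bound on $\lambda_1(B_\pi)$ follows.

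Write $B_0=w_0w_0^*+B'$, where $B'$ involves only the matrix $V'$ obtained from $V$ by deleting the column $w_0$. Since $x_i(0)\leq1-8m^{-2}$ for $i\neq0$, the same argument gives $B'\leq(1-2m^{-2})\one$. This bounds $\lambda_2(B_0)$.

It remains to locate $\lambda_1(B_0)$. By Chebyshev's inequality, $|\|w_0\|^2-1|\leq10D^{-1/2}$ with probability at least $0.99$. Also $\E\|V'^*w_0\|^2\leq m4^\ell/D\leq mD^{-3/5}$. Put $u=w_0/\|w_0\|$. Outside a further event of probability $o(1)$ we have $\|V'^*u\|^2\leq D^{-11/20}$, and hence
$$
|u^*B'u|\leq D^{-11/20},\qquad\|B'u\|^2\leq4D^{-11/20}.
$$
For large $k$, the compression of $B_0$ to $u^\perp$ lies below $u^*B_0u=\|w_0\|^2+u^*B'u$ by at least $m^{-2}$. Taking a Schur complement, we get
$$
0\leq\lambda_1(B_0)-u^*B_0u\leq m^2\|B'u\|^2=o(D^{-1/2}).
$$
Therefore $|\lambda_1(B_0)-1|\leq11D^{-1/2}$. The total failure probability is $0.01+o(1)$. \qed

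\end{document}
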